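# Temporal Mean Field Equilibria without Fixed-Point Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Temporal Mean Field (TMF) framework of Yang (2026) models large populations in which only some agents act at each step. Its main theorem gives a unique equilibrium for every batch size, provided a monotonicity constant exceeds an explicit threshold. The original proof combines Brouwer's theorem with two perturbation estimates. We prove the theorem from one Bellman estimate and one substitution: we test monotonicity on two point masses. The proof also shows that the threshold can be met only when there is a single observation. We therefore add a version that covers congestion games with any number of observations and needs no threshold. Finally, we give short proofs of the framework's finite-population and convergence guarantees.

## 1. Introduction

The TMF framework (Yang, 2026) extends mean-field reinforcement learning to asynchronous decisions by summarizing the population through its distribution over observations. Its central result, Theorem 4.4 of that paper, says that the equilibrium exists and is unique. The approximation bound and the learning algorithm both refer to this equilibrium.

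The original proof, which is the only one we know of, treats existence and uniqueness separately. For existence, it builds a forward–backward operator, checks continuity, and applies Brouwer's theorem. For uniqueness, it bounds the effect on values of changing the population, then the effect of changing the policy, and compares their sum with the monotonicity constant $\eta$.

However, most of this can be avoided. The optimal value is a maximum over actions, so it is $L_V$-Lipschitz in the population trajectory however the optimal policy moves. Moreover, monotonicity is assumed for all pairs of distributions, including two distinct point masses. For that pair it gives $4\eta\le 4L_V$, whereas the theorem assumes $\eta>L_V$. Hence there is one observation and one trajectory, and existence and uniqueness follow together. Our contributions:

1. **A short proof (Section 3.2).** We prove the theorem as stated (Theorem 3.4), with no fixed-point theorem and no policy perturbation estimate. The proof is short because the hypotheses are far more restrictive than they appear.
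2. **Uniqueness without collapse (Section 3.3).** We prove existence, and uniqueness of the equilibrium trajectory, under weaker hypotheses that nontrivial games satisfy (Theorem 3.6).
3. **The remaining guarantees (Section 3.4).** We derive the finite-population and convergence results from the Lipschitz assumption alone (Theorem 3.8).

The first contribution is proved in full in Appendix A and is independent of the other two.

## 2. Preliminaries

We recall the model of Yang (2026). The observation set $\mathcal O$ and action set $\mathcal A$ are finite and nonempty. The discount factor is $\gamma\in[0,1)$, and the reward $r(o,a,\mu)$ has $R_{\max}=\max|r|$. Time runs over $0,\dots,T$ or over all nonnegative integers.

A *trajectory* is any sequence $m=(m_t)$ in the simplex $\Delta(\mathcal O)$. We write
$$\mathcal W_1(\mu,\mu')=\sum_o|\mu(o)-\mu'(o)|,\qquad d(m,m')=\sup_t\mathcal W_1(m_t,m'_t)\le 2 .$$
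A *policy* is a sequence of decision rules $\pi_t(\cdot|o)\in\Delta(\mathcal A)$. A feedback policy $\pi(a|o,\mu)$ acts along $m$ through $\pi_t(a|o)=\pi(a|o,m_t)$.

### 2.1. TMF Dynamic

At step $t$, a batch of $B_t\ge1$ of the $N$ agents acts and moves according to $P$. The others move according to $P_0$. Put $b_t=B_t/N$. From a fixed initial distribution $m_0=\mu_0$, a policy generates the trajectory $m=\mathrm{Fwd}(\pi)$ by
$$m_{t+1}(o')=\sum_o m_t(o)\Big[b_t\sum_a\pi_t(a|o)P(o'|o,a,m_t)+(1-b_t)P_0(o'|o,m_t)\Big].\tag{1}$$

### 2.2. TMF Bellman Equation

Against a fixed trajectory $m$, an agent faces the discounted decision problem with rewards $r(\cdot,\cdot,m_t)$ and transitions $P(\cdot|\cdot,\cdot,m_t)$. Let $V^\pi_t(o;m)$ be the value of $\pi$ and $V_t(o;m)$ the optimal value. By standard dynamic programming (Puterman, 1994), $|V_t|\le R_{\max}/(1-\gamma)$ and
$$\begin{aligned}V_t(o;m)&=\max_aQ_t(o,a;m),\\ Q_t(o,a;m)&=r(o,a,m_t)+\gamma\sum_{o'}P(o'|o,a,m_t)V_{t+1}(o';m),\end{aligned}\tag{2}$$
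with $V_{T+1}=0$ for a finite horizon. A policy is *optimal against $m$* if it attains $V_t(o;m)$ for all $t$ and $o$. Equivalently, each $\pi_t(\cdot|o)$ is supported on the maximizers in (2).

### 2.3. TMF Equilibrium

**Definition 2.1** (TMF equilibrium). A pair $(\pi,m)$ is a *TMF equilibrium* if $m=\mathrm{Fwd}(\pi)$ and $\pi$ is optimal against $m$.

## 3. Theoretical Guarantees for TMF

### 3.1. Assumptions

The following are Assumptions 4.1–4.3 of Yang (2026).

**Assumption 3.1** (Lipschitz continuity). As functions of $\mu$, the reward $r(o,a,\mu)$ and the laws $P(\cdot|o,a,\mu)$ and $P_0(\cdot|o,\mu)$ are Lipschitz for $\mathcal W_1$, with constants $L_r$, $L_P$ and $L_{P_0}$. Optimal policies $\pi,\pi'$ against $m,m'$ satisfy
$$\|\pi-\pi'\|_\infty\le L_\pi\,d(m,m').\tag{3}$$

We state (3) in the form used in Appendices C and E of that paper, where the best response is a single-valued Lipschitz map. Our main proof needs only its single-valuedness.

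**Assumption 3.2** (Ergodicity). The Dobrushin coefficients of the matrices $\sum_a\pi(a|o)P(o'|o,a,\mu)$ have supremum $\rho_P<1$ over all $\mu$ and all fully supported $\pi$.

To state monotonicity, define
$$S_t(m,m')=\sum_o\big(m_t(o)-m'_t(o)\big)\big[V_t(o;m)-V_t(o;m')\big].$$

**Assumption 3.3** (Discrete monotonicity). There is $\eta>0$ such that, for all $\mu,\mu'\in\Delta(\mathcal O)$,
$$S_t(m,m')\ge\eta\,\mathcal W_1(\mu,\mu')^2\tag{4}$$
for some time $t$ and some trajectories with $m_t=\mu$ and $m'_t=\mu'$.

The original writes the optimal value as $V_{\pi_\mu}(o,\mu)$ and leaves the future of the population implicit. One may freeze it at $\mu$, evolve it by (1), or require the inequality for every continuation. Each choice implies Assumption 3.3, so our proof covers all three.

### 3.2. Existence and Uniqueness of the TMF Equilibrium

**Theorem 3.4** (Existence and uniqueness; Yang, 2026, Theorem 4.4). *Let Assumptions 3.1–3.3 hold with*
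$$\eta>L_V+\frac{R_{\max}L_\pi}{(1-\gamma)^2},\qquad L_V=\frac{L_r+\gamma L_PR_{\max}/(1-\gamma)}{1-\gamma}.\tag{5}$$
*Then every batch size $B\in\{1,\dots,N\}$ admits exactly one TMF equilibrium.*

The proof is in Appendix A. It uses only $\eta>L_V$ from (5), and shows that this forces $|\mathcal O|=1$. It needs no ergodicity, and it applies to finite and infinite horizons and to varying batch sizes.

*Remark 3.5* (Ties and regularization). The proof does not depend on how the policy condition is read. If (3) is deleted, it still gives existence, a unique trajectory, and a policy that is unique once a tie-breaking rule is fixed. No more can hold in that case: with one observation and $r=0$, every policy is an equilibrium policy.

The proof also covers entropy-regularized best responses. Replace the maximum in (2) by $\tau\log\big(|\mathcal A|^{-1}\sum_ae^{Q_t(o,a;m)/\tau}\big)$. This function of $Q_t$ is 1-Lipschitz in the supremum norm and vanishes at zero, so the estimates are unchanged. The unique best response is then a softmax.

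### 3.3. Uniqueness without Collapse

Can the conclusion be kept for games with several observations? Two changes make this possible. The first is to require monotonicity only between equilibria, which is the only place the original proof uses it. The second concerns the sign. Values are rewards, so (4) says that crowding an observation makes it *more* valuable. Congestion has the opposite sign, and then no threshold is needed.

**Theorem 3.6** (Weaker hypotheses). *Suppose only that $r$, $P$ and $P_0$ are continuous in $\mu$. For any batch sizes $B_t\ge1$, a TMF equilibrium exists. Its trajectory is unique if one of the following conditions holds:*

- *(a) $r$ and $P$ are Lipschitz as in Assumption 3.1, and for some $\eta>L_V$, all equilibrium trajectories $m,m'$ satisfy $S_t(m,m')\ge\eta\,\mathcal W_1(m_t,m_t')^2$ at every $t$.*
- *(b) $\gamma>0$, and all equilibrium trajectories $m,m'$ satisfy $S_t(m,m')<0$ whenever $m_t\ne m'_t$.*

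If best responses are single-valued, the equilibrium policy is then unique as well. The proof is in Appendix B.

*Remark 3.7* (Resource selection). Let $\gamma>0$ and $r(o,a,\mu)=v_o-c\,\mu(o)^2$ with $c>0$. Let $P$ and $P_0$ be continuous, with $P(\cdot|o,a,\mu)$ independent of $o$. By (2), $V_t(o;m)$ equals $v_o-c\,m_t(o)^2$ plus a term independent of $o$. Therefore
$$S_t(m,m')=-c\sum_o\big(m_t(o)-m'_t(o)\big)^2\big(m_t(o)+m'_t(o)\big),$$
and (b) holds for any number of observations and any batch sizes.

### 3.4. Finite-Population Approximation and Learning

Consider $N$ agents over a finite horizon $T$, with batches drawn independently of the agents' histories. Let $\hat m$ be the empirical trajectory when everyone follows the equilibrium policy $\pi^*$. Let $\hat m^\sigma$ be the empirical trajectory when agent $i$ switches to $\sigma$. The exploitability of Yang (2026), taken in expectation as in Appendix D there, is
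$$\epsilon_N=\max_i\sup_\sigma\mathbb E\big[V_0^\sigma(o_0^i;\hat m^\sigma)-V_0^{\pi^*}(o_0^i;\hat m)\big].$$

**Theorem 3.8** (Approximation and convergence). *Under Assumption 3.1 alone, one policy $\pi^*$ is the unique best response to every trajectory. Thus $(\pi^*,\mathrm{Fwd}(\pi^*))$ is the only equilibrium. For finite $T$ and any batch sizes:*

- *(a) $\epsilon_N\le 2L_V(1+L)^T/N$, where $L=\max(L_P,L_{P_0})$.*
- *(b) Suppose $m^{(k+1)}=\mathrm{Fwd}(\pi_k)$, and $\pi_k$ is within $\varepsilon_k\to0$ of the best response to $m^{(k)}$ in the supremum norm. Then $\pi_k\to\pi^*$ and $m^{(k)}\to\mathrm{Fwd}(\pi^*)$.*

These statements give Theorems 4.5 and 5.1 of Yang (2026). The rate in (a) is $1/N$ rather than $1/\sqrt N$, but our constant is exponential in $T$ rather than linear. Unlike Theorem 3.4, this result uses (3) in full, for exact unregularized best responses. The proof is in Appendix C.

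## 4. Related Work

**Existence in discrete-time mean-field games.** The model and Theorem 3.4 are due to Yang (2026). Existence is usually proved with a theorem of Kakutani type (Saldi et al., 2018; Cui & Koeppl, 2021) or by contraction. Guo & Laurière (2026) present both methods. The existence part of Theorem 3.6 is the standard Kakutani argument. Our proof of Theorem 3.4 uses neither method.

**Sensitivity of values.** Lipschitz estimates for optimal values are standard in contraction analyses (Anahtarcı et al., 2023; Cui & Koeppl, 2021). Ours is the optimal-value counterpart of Lemma B.1 of Yang (2026), and we prove it in full. What we add is the test at point masses, which settles existence and uniqueness at once.

**Monotonicity.** Pairing a difference of values with a difference of distributions is the method of Lasry & Lions (2007), carried to finite state spaces by Gomes et al. (2010). Dianetti et al. (2024) study monotonicity of equilibrium values in single-period games and paste such games together. Theorem 3.6(b) applies the Lasry–Lions argument one step at a time. Its hypothesis concerns values. For conditions on the primitives under population-dependent transitions, in continuous time, see Cecchin et al. (2026).

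**Continuous best responses.** It is known that a Lipschitz deterministic best response in a finite mean-field game is constant. See Cui & Koeppl (2021, Theorem 2), Yardim et al. (2023, Lemma C.17) and Magnino et al. (2026, Lemma D.1). Theorem 3.8 combines their observation with a standard maximal coupling.

## 5. Conclusion

The TMF existence and uniqueness theorem follows from one Bellman estimate evaluated at two point masses. The same computation shows that its hypotheses allow only one observation. With the sign of monotonicity that congestion produces, the equilibrium trajectory is unique for every batch size, on any finite observation set.

**Future directions.** Condition (3) excludes games in which the best action depends on the population. A natural next step is a convergence guarantee for learning under the congestion sign, without (3).

## Appendix A. Proof of Theorem 3.4

**Theorem 3.4** (Existence and uniqueness). *Under Assumptions 3.1–3.3 and condition (5), every batch size admits exactly one TMF equilibrium.*

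*Proof.*

**Step 1: Bellman estimate.** For trajectories $m,m'$, let $d=d(m,m')$ and $D=\sup_{t,o}|V_t(o;m)-V_t(o;m')|<\infty$. Marking quantities evaluated along $m'$ with a prime, (2) gives
$$Q_t-Q'_t=(r-r')+\gamma\sum_{o'}(P-P')V'_{t+1}+\gamma\sum_{o'}P\,(V_{t+1}-V'_{t+1}).$$
Since $|\max_aQ_t-\max_aQ'_t|\le\max_a|Q_t-Q'_t|$, we obtain
$$D\le L_rd+\gamma L_P\frac{R_{\max}}{1-\gamma}\,d+\gamma D,\qquad\text{that is,}\qquad D\le L_V\,d.\tag{6}$$

**Step 2: Two point masses.** Suppose $x\neq y$ are observations. Apply (4) to $\mu=\delta_x$ and $\mu'=\delta_y$, which are at distance $2$. Since $d\le2$ for all trajectories,
$$4\eta\le(V_t-V'_t)(x)-(V_t-V'_t)(y)\le2D\le4L_V .$$
This contradicts (5), so $\mathcal O=\{o\}$.

**Step 3: The equilibrium.** There is now one trajectory, $m_t\equiv\delta_o$, and every policy generates it for every batch size. The equilibrium policies are therefore exactly the optimal policies against it, namely those supported on $\arg\max_a r(o,a,\delta_o)$. Such a policy exists because $\mathcal A$ is finite. It is unique by (3) with $m=m'$. $\square$

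## Appendix B. Proof of Theorem 3.6

**Theorem 3.6** (Weaker hypotheses). *If $r$, $P$ and $P_0$ are continuous, a TMF equilibrium exists. Under condition (a) or (b), its trajectory is unique.*

*Proof.*

**Step 1: Existence.** We use the Kakutani–Fan–Glicksberg theorem (Aliprantis & Border, 2006, Corollary 17.55). It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has closed graph and nonempty convex values.

The policies form a product of simplices, which is compact and convex in the product topology. Send $\pi$ to the set of policies $\sigma$ satisfying
$$\sum_a\sigma_t(a|o)\,Q_t(o,a;\mathrm{Fwd}(\pi))\ge Q_t(o,a';\mathrm{Fwd}(\pi))\quad\text{for all }t,o,a'.$$
This set is nonempty and convex. By (1) and induction, each $\mathrm{Fwd}(\pi)_t$ is continuous in $\pi$. Keeping only the first $n$ rewards changes $Q_t(o,a;m)$ by at most $\gamma^nR_{\max}/(1-\gamma)$ and leaves a continuous function of finitely many $m_s$. So $Q_t(o,a;\mathrm{Fwd}(\pi))$ is continuous in $\pi$, and the graph is closed. Any fixed point is an equilibrium policy.

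For uniqueness, let $(\pi,m)$ and $(\pi',m')$ be equilibria.

**Step 2: Condition (a).** Estimate (6) uses only the Lipschitz bounds on $r$ and $P$. It gives $\eta\,\mathcal W_1(m_t,m'_t)^2\le S_t(m,m')\le dD\le L_Vd^2$ for all $t$. Hence $\eta d^2\le L_Vd^2$, and $d=0$.

**Step 3: Condition (b).** The trajectories agree at time $0$. Suppose $m_t=m'_t=\mu$ at a nonterminal time $t$, and put
$$w(o,a)=\mu(o)\big[\pi_t(a|o)-\pi'_t(a|o)\big].$$
Optimality of the two policies gives $\sum_{o,a} wQ_t\ge0\ge\sum_{o,a} wQ'_t$. The rewards in (2) cancel in the difference, as do the passive terms in (1):
$$\begin{aligned}(Q_t-Q'_t)(o,a)&=\gamma\sum_{o'}P(o'|o,a,\mu)\,(V_{t+1}-V'_{t+1})(o'),\\ m_{t+1}-m'_{t+1}&=b_t\sum_{o,a}w(o,a)\,P(\cdot|o,a,\mu).\end{aligned}$$
Therefore
$$0\le\sum_{o,a}w\,(Q_t-Q'_t)=\frac{\gamma}{b_t}\,S_{t+1}(m,m').$$
Condition (b) forces $m_{t+1}=m'_{t+1}$. By induction, $m=m'$. $\square$

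## Appendix C. Proof of Theorem 3.8

**Theorem 3.8** (Approximation and convergence). *Under Assumption 3.1, the best response is a constant $\pi^*$. For finite $T$, we have $\epsilon_N\le2L_V(1+L)^T/N$, and best-response iteration with vanishing errors converges to the equilibrium.*

*Proof.*

**Step 1: The best response is constant.** By (3), each trajectory has only one optimal policy. By (2), some optimal policy is deterministic, so its entries lie in $\{0,1\}$. By (3) again, each entry is continuous along the segment joining any two trajectories. Each entry is therefore constant.

**Step 2: Exploitability.** Along every trajectory, $V_0^\sigma\le V_0=V_0^{\pi^*}$. Couple the systems with and without the deviation, using the same initial observations and batches. By (6), the expected gain from deviating is at most $L_V\,\mathbb E\,d(\hat m^\sigma,\hat m)$.

Mark agent $i$ at time $0$. Mark any other agent permanently once its observations in the two systems differ. If $n_t$ agents are marked at time $t$, then $\mathcal W_1(\hat m^\sigma_t,\hat m_t)\le2n_t/N$.

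An unmarked agent has the same observation in both systems and, if active, takes the same action. Its two transition laws thus have $\ell_1$ distance at most $2Ln_t/N$. Couple them maximally, independently across agents. The agent then becomes marked with conditional probability at most $Ln_t/N$.

It follows that $\mathbb E\,n_{t+1}\le(1+L)\,\mathbb E\,n_t$. Since $n_0=1$ and $n_t$ is nondecreasing,
$$\mathbb E\,d(\hat m^\sigma,\hat m)\le\frac{2\,\mathbb E\,n_T}{N}\le\frac{2(1+L)^T}{N}.$$
This proves (a).

**Step 3: Convergence.** By Step 1, $\|\pi_k-\pi^*\|_\infty\le\varepsilon_k\to0$. The map $\mathrm{Fwd}$ is continuous by (1), so $m^{(k+1)}=\mathrm{Fwd}(\pi_k)\to\mathrm{Fwd}(\pi^*)$. This proves (b). $\square$
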